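\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Minimax Curvature-Independent Regret for Distributed Online Optimization on Hadamard Manifolds}
\author{Claude}
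\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the best curvature-independent regret that $n$ agents can guarantee on Hadamard manifolds over networks with spectral gap $\rho$. Let $\ell=\log(e+n\sqrt\rho)$ and $\tau=\min\{n,\,1/\rho,\,\sqrt{\ell/\rho}\}$. The minimax network-averaged regret is $\Theta(\sqrt{\tau T})$ for horospherically convex (h-convex) losses and $\Theta(\tau\log(1+T/\tau))$ for strongly h-convex losses. The best earlier upper bounds have $\min\{1/\rho,\,\log n/\sqrt\rho\}$ in place of $\tau$, and the second of these terms was obtained by transmitting entire loss functions. Our algorithm is deterministic, uses one h-subgradient per agent and round, and sends one manifold point per link and round, on a schedule computed in advance from the network. With proximal steps, the same rates hold for all geodesically convex losses. The lower bound allows unlimited messages, and it shows that the Euclidean square-root acceleration of gossip can fail completely under nonpositive curvature. We also determine the minimax regret of the worst agent, which closes a logarithmic gap in the Euclidean theory as well.
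\end{abstract}

\section{Introduction}

Covariance matrices, diffusion tensors and embeddings of hierarchical data take values in manifolds of nonpositive curvature. When such data arrive as streams at the nodes of a network, every node has to act before its next loss is known, and it can consult only its neighbors. Decentralized online Riemannian optimization models this situation and measures performance by regret against the best fixed decision for the whole network.

Two recent works give guarantees for this problem that involve no curvature bound. For $n$ agents and spectral gap $\rho$, Cai, Sahinoglu and Shahrampour \cite{cai2026} prove network-averaged regret $O(\rho^{-1}\sqrt T)$ for h-convex losses and $O(\rho^{-1}\log T)$ for strongly h-convex losses. Retuning their step size turns the first bound into $O(\sqrt{T/\rho})$. Hu, Qiu and Xu \cite{hu2026} replace $1/\rho$ by $\log n/\sqrt\rho$, for every agent and for geodesically convex (g-convex) losses, by running accelerated gossip on the loss functions themselves. Their agents must therefore observe and transmit whole functions. It was not known whether either bound is optimal, or whether acceleration is possible when the messages are points of the manifold.

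The difficulty is that accelerated gossip extrapolates. On a Hadamard manifold, interpolation along geodesics obeys curvature-free inequalities, whereas extrapolation can amplify errors by an amount that depends on the curvature.

We accelerate by interpolation alone. Clusters of agents exchange points along a fixed system of short paths, chosen so that the clusters form an expander, and then take midpoints. This yields constant-factor consensus in $O(\tau)$ rounds and exact consensus in $O(\tau_\infty)$ rounds, where
\begin{equation}\label{eq:tau}
H:=\rho^{-1/2},\qquad \ell:=\log(e+n/H),\qquad
\tau:=\min\{n,\;H^2,\;H\sqrt\ell\},\qquad \tau_\infty:=\min\{n,\;H\ell\}.
\end{equation}
The price is that the paths are computed beforehand from the whole communication matrix, which the methods of \cite{cai2026,hu2026} do not need, and that our absolute constants are large. The paper makes three contributions.

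\begin{itemize}
\item \textbf{Improved regret.} We obtain network-averaged regret $O(\sqrt{\tau T})$ and $O(\tau\log(1+T/\tau))$ under the assumptions, feedback and message size of \cite{cai2026} (Theorems~\ref{thm:convex} and~\ref{thm:strong}). The factor $\tau$ never exceeds $1/\rho$, and it improves on the factor of \cite{hu2026} by at least order $\sqrt{\log n}$. For the worst agent, the same bounds hold with $\tau_\infty$. A proximal variant covers g-convex losses.
\item \textbf{Matching lower bounds.} The factor $\tau$ is optimal for all $n$ and $\rho$ (Theorem~\ref{thm:lower}). The factor $\tau_\infty$ is optimal for all $n$ and $\rho\le1/2$, already in Euclidean space (Theorem~\ref{thm:lowermax}). Both statements cover randomized algorithms with full knowledge of the network and unlimited messages.
\item \textbf{Separation from Euclidean space.} In Euclidean space the network-averaged regret is $O(\rho^{-1/4}\sqrt T)$ for every $n$. On Hadamard manifolds the best bound that is uniform in $n$ is $\Theta(\rho^{-1/2}\sqrt T)$ (Remark~\ref{rem:sep}).
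\end{itemize}

\subsection{Literature Review}

\noindent\textbf{Curvature-Free and Decentralized Online Optimization.}
A single learner can avoid curvature factors through h-convexity \cite{criscitiello2025,sahinoglu2025} or through implicit updates \cite{roux2025}. Our local steps are taken from this line of work. Chen and Sun \cite{chen2024} initiated the decentralized problem on Hadamard manifolds, and \cite{cai2026strong} lists accelerated gossip on manifolds as an open direction. The closest results to ours are those of \cite{cai2026,hu2026} described above. In Euclidean space, Wan et al.\ \cite{wan2024} place the network factor of the worst-agent regret between $\rho^{-1/2}$ and $\rho^{-1/2}\log n$. We follow them in spreading communication over blocks of rounds and in deriving lower bounds from delays. Interleaving copies of a learner to absorb a delay is due to Weinberger and Ordentlich \cite{weinberger2002}. Aggregation over spanning trees and Chebyshev gossip appear in \cite{scaman2017}, and midpoint gossip in \cite{bellachehab2014}.

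\noindent\textbf{Expander Flows and Obstructions to Acceleration.}
Our path system is an expander flow in the sense of Arora, Rao and Vazirani \cite{arv2009}, with an added limit on path length, and Lemma~\ref{lem:gauss} is a weighted relative of their structure theorem. We prove it directly. The proof regularizes each Gaussian projection separately, an idea from the extension theorem of Johnson and Lindenstrauss \cite{jl1984} (see also \cite{kolmogorov2026}), and uses an integration by parts familiar from perturbed-leader methods \cite{abernethy2014}. The duality step resembles that for the fastest mixing Markov chain \cite{boyd2004}. Negative curvature is known to obstruct acceleration in oracle complexity \cite{hamilton2021,criscitiello2022}. Our obstruction concerns communication rounds, and it uses a homogeneous manifold of the type studied in \cite{azencott1976}.

\section{Preliminaries}

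Throughout, $\M$ is a Hadamard manifold with distance $d$, and $x\#_ty:=\Exp_x(t\,\Log_xy)$ for $t\in[0,1]$. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ from here on are absolute.

\subsection{Problem Formulation}

\subsubsection{Protocol and Regret}
In round $t\in[T]$, agent $i\in[n]$ plays $x_{i,t}\in\X\subseteq\M$, receives feedback on its loss $f_{i,t}$, and then exchanges one message with each neighbor. With $f_t:=\frac1n\sum_jf_{j,t}$, define
\[
\Reg_i(T):=\sum_{t=1}^Tf_t(x_{i,t})-\min_{z\in\X}\sum_{t=1}^Tf_t(z),\qquad
\Reg(T):=\frac1n\sum_{i=1}^n\Reg_i(T).
\]
The network-averaged regret $\Reg(T)$ is the criterion of \cite{cai2026}. The worst-agent regret $\max_i\Reg_i(T)$ is the criterion of \cite{hu2026,wan2024}, divided by $n$.

For a configuration $\bx\in\M^n$, put
\[
\Phi_z(\bx):=\frac1n\sum_id^2(x_i,z),\qquad V(\bx):=\min_{z\in\M}\Phi_z(\bx).
\]
The unique minimizer $\bar x$ is the Fr\'echet mean of $\bx$.

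\subsubsection{Convexity Classes}
For $v\in T_x\M$ and $\mu>0$, let
\[
Q^\mu_{x,v}(z):=\frac\mu2d^2\big(\Exp_x(-v/\mu),z\big)-\frac{\|v\|^2}{2\mu}.
\]
The limit $Q^0_{x,v}:=\lim_{\mu\downarrow0}Q^\mu_{x,v}$ is a scaled Busemann function \cite{criscitiello2025}.

\begin{definition}
Let $\mu\ge0$. A function $f$ is \emph{$\mu$-strongly h-convex} if each $x\in\M$ has a vector $v\in T_x\M$, called an h-subgradient, with $f(z)-f(x)\ge Q^\mu_{x,v}(z)$ for all $z$. It is \emph{$\mu$-strongly g-convex} if it is $\mu$-strongly convex along unit-speed geodesics. For $\mu=0$ we say h-convex and g-convex.
\end{definition}

\subsection{Assumptions}

\begin{assumption}[Feasible set]\label{as:set}
$\X$ is compact and g-convex, and its diameter is at most $D$.
\end{assumption}

\begin{assumption}[Network]\label{as:net}
$W=(w_{ij})$ is a symmetric doubly stochastic matrix whose second singular value satisfies $\sigma_2(W)\le1-\rho$, where $\rho\in(0,1]$. For $n=1$ we set $\sigma_2(W)=0$.
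\end{assumption}

The communication graph $G$ has as edge set $E$ the unordered pairs $ij$ with $i\ne j$ and $w_{ij}>0$, and $d_G$ is its hop distance. Assumption~\ref{as:net} implies that $G$ is connected and that Euclidean vectors $\phi_1,\dots,\phi_n$ with mean $\bar\phi$ satisfy
\begin{equation}\label{eq:poincare}
\sum_i\|\phi_i-\bar\phi\|^2\le H^2\sum_{ij\in E}w_{ij}\|\phi_i-\phi_j\|^2.
\end{equation}

\begin{assumption}[Local losses]\label{as:loss}
Every $f_{i,t}$ is $L$-Lipschitz on a neighborhood of $\X$, and one of the following holds for some $\mu\ge0$.
\begin{itemize}
\item \emph{First-order setting:} the losses are $\mu$-strongly h-convex, and agent $i$ receives an h-subgradient of $f_{i,t}$ at $x_{i,t}$.
\item \emph{Proximal setting:} the losses are $\mu$-strongly g-convex on $\X$, and agent $i$ can evaluate proximal maps of $f_{i,t}$ over $\X$.
\end{itemize}
\end{assumption}

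The first-order setting is that of \cite{cai2026}. There $\|v\|\le L$ for every h-subgradient at a point of $\X$, because $Q^\mu_{x,v}(\Exp_x(sv))\ge s\|v\|^2$ for $s>0$. If $\mu>0$, we may take $D=4L/\mu$ in both settings. In the first this follows from $Q^\mu_{x,v}(z)\ge\frac\mu2d^2(x,z)-\|v\|d(x,z)$, and in the second from strong convexity at a midpoint.

\subsection{Auxiliary Lemmas}

We use the following standard facts \cite{sturm2003}. Each map $\Log_z$ is $1$-Lipschitz, and so is the projection $P_\X$. A closed g-convex set contains the Fr\'echet means of its points, and $\sum_i\Log_{\bar x}x_i=0$. Moreover,
\begin{gather}
d^2(x\#_ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y),\label{eq:cn}\\
\Phi_z(\bx)\ge V(\bx)+d^2(z,\bar x),\qquad d(\bar x,\bar y)\le\max_id(x_i,y_i).\label{eq:mean}
\end{gather}

Given points $y_j$ with weights $a_j\ge0$, not all zero, discard those of weight zero and repeatedly replace two weighted points $(x,a),(y,b)$ by $(x\#_{b/(a+b)}y,\,a+b)$. We call the last remaining point $x$ an \emph{iterated mean}. Whatever the order of the merges, \eqref{eq:cn} gives
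\begin{equation}\label{eq:jensen}
\Big(\sum_ja_j\Big)d^2(x,z)\le\sum_ja_jd^2(y_j,z)\qquad\text{for all }z\in\M.
\end{equation}

The next lemma is well known; see, e.g., \cite{izeki2005}.

\begin{lemma}\label{lem:transfer}
Fix a partition of $[n]$ and numbers $c_{ij}\ge0$. Suppose that $\sum_i(\phi_i-\bar\phi)^2\le\sum_{i,j}c_{ij}(\phi_i-\phi_j)^2$ for every $\phi\in\R^n$ that is constant on each part. Then $nV(\by)\le\sum_{i,j}c_{ij}d^2(y_i,y_j)$ for every $\by\in\M^n$ that is constant on each part.
\end{lemma}

\begin{proof}
Apply the hypothesis to each coordinate of $\phi_i:=\Log_{\bar y}y_i$. These vectors have mean zero, $\|\phi_i\|=d(y_i,\bar y)$, and $\|\phi_i-\phi_j\|\le d(y_i,y_j)$.
\end{proof}

For a loss $f$, a point $x\in\X$ and a step size $\eta>0$ with $\eta\mu\le1/2$, the local update is
\[
U_{f,\eta}(x):=\begin{cases}
P_\X\big(\Exp_x(-\eta v)\big)&\text{in the first-order setting, with $v$ the h-subgradient received},\\[2pt]
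\argmin_{y\in\X}\big\{f(y)+\tfrac12(\eta^{-1}-\mu)d^2(x,y)\big\}&\text{in the proximal setting}.
\end{cases}
\]
The following estimates are essentially those of \cite{sahinoglu2025,cai2026} and \cite{roux2025,hu2026}.

\begin{lemma}\label{lem:step}
The point $y=U_{f,\eta}(x)$ satisfies $d(x,y)\le2\eta L$ and, for all $z\in\X$,
\[
f(x)-f(z)\le\tfrac12(\eta^{-1}-\mu)\,d^2(x,z)-\tfrac12\eta^{-1}d^2(y,z)+\eta L^2.
\]
\end{lemma}

\begin{proof}
In the first-order setting, let $p:=\Exp_x(-\eta v)$. For $0<\nu\le1/\eta$ we have $p=x\#_{\eta\nu}\Exp_x(-v/\nu)$, so \eqref{eq:cn} gives
\[
d^2(p,z)\le(1-\eta\nu)d^2(x,z)+2\eta Q^\nu_{x,v}(z)+\eta^2\|v\|^2.
\]
Take $\nu=\mu$, or let $\nu\downarrow0$ if $\mu=0$. Both claims follow from $Q^\mu_{x,v}(z)\le f(z)-f(x)$, $\|v\|\le L$ and the Lipschitz property of $P_\X$.

In the proximal setting, let $a:=\eta^{-1}-\mu\ge1/(2\eta)$. The minimized function is $\eta^{-1}$-strongly g-convex, so
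\[
f(y)+\tfrac a2d^2(x,y)+\tfrac1{2\eta}d^2(y,z)\le f(z)+\tfrac a2d^2(x,z).
\]
The choice $z=x$ gives the first claim. The second follows because $f(x)-f(y)-\frac a2d^2(x,y)\le L^2/(2a)\le\eta L^2$.
\end{proof}

We also need two published results.

\begin{lemma}[Chernoff bounds {\cite[Theorem~1.1]{tropp2012}}]\label{lem:chernoff}
Let $S$ be a finite sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$. If $\lambda_{\min}(\E S)\ge m$, then $\Pr[\lambda_{\min}(S)\le m/2]\le Ne^{-m/(8R)}$. If $X$ is a finite sum of independent Bernoulli variables with $\E X\le m$, then $\Pr[X\ge2m]\le e^{-m/3}$.
\end{lemma}

\begin{lemma}[Packet scheduling \cite{lmr1994}]\label{lem:lmr}
Suppose that packets are assigned simple paths of at most $k$ edges, and that each directed edge is used by at most $m$ packets. Then there is a schedule that delivers all packets in $O(k+m)$ rounds, with at most one packet on each directed edge per round.
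\end{lemma}

\section{Algorithm and Main Results}

\subsection{Interleaved Riemannian Online Descent}

All communication takes place inside a subroutine of the following kind.

\begin{definition}[Mixer]
A \emph{$K$-round mixer} is a deterministic protocol that turns inputs $\by\in\X^n$ into outputs $\bx\in\X^n$ in $K\ge1$ rounds, sends at most one point of $\M$ along each directed edge per round, and guarantees
\[
\Phi_z(\bx)\le\Phi_z(\by)\quad\text{for all }z\in\X,\qquad V(\bx)\le V(\by)/16.
\]
It is \emph{exact} if all its outputs always coincide.
\end{definition}

Algorithm~\ref{alg:main} divides time into blocks of $K$ rounds and maintains two independent \emph{streams}. While one stream plays and takes local steps, the other is mixed.

\begin{algorithm}[ht]
\caption{Interleaved Riemannian Online Descent}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a $K$-round mixer, a point $x_1\in\X$, and $\beta>0$ with $\beta\ge\mu K$. Put $\eta_s:=1/(\beta+\mu s)$.
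\STATE Every agent sets two registers $u_i^0=u_i^1=x_1$ and two counters $s_0=s_1=0$.
\FOR{each block $j=1,2,\dots$, with $c:=j\bmod2$}
\FOR{each round $t\le T$ of the block, at all agents $i$ in parallel}
\STATE Play $x_{i,t}=u_i^c$. Increase $s_c$ by one and set $u_i^c\leftarrow U_{f_{i,t},\eta_{s_c}}(x_{i,t})$.
\STATE Carry out the next round of the mixer with inputs $(u_i^{1-c})_i$.
\ENDFOR
\STATE Overwrite $(u_i^{1-c})_i$ with the outputs of the mixer.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $x^\ast$ be a best fixed decision and $\hat f_t:=\frac1n\sum_jf_{j,t}(x_{j,t})$. As in \cite{cai2026}, we split the regret into a network error and an optimization error:
\begin{equation}\label{eq:split}
\Reg_i(T)=\underbrace{\sum_t\big(f_t(x_{i,t})-\hat f_t\big)}_{\mathrm{Net}_i}+\underbrace{\sum_t\big(\hat f_t-f_t(x^\ast)\big)}_{\mathrm{Opt}}.
\end{equation}

\subsection{Network and Optimization Errors}

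\begin{lemma}\label{lem:reduction}
Under Assumptions~\ref{as:set}--\ref{as:loss}, Algorithm~\ref{alg:main} satisfies
\[
\Reg(T)\le\beta D^2+34KL^2\sum_{s=1}^T\eta_s.
\]
If the mixer is exact, the same bound holds for $\max_i\Reg_i(T)$.
\end{lemma}

\begin{proof}
Fix one stream and number its rounds $s=1,2,\dots$. Let $\bx_s$ and $\by_s$ be its registers before and after the $s$th local step. Since $\eta_s^{-1}-\mu=\eta_{s-1}^{-1}$ and $\eta_s\mu\le1/2$, Lemma~\ref{lem:step} bounds the corresponding term of $\mathrm{Opt}$ by
\[
\frac{\Phi_{x^\ast}(\bx_s)}{2\eta_{s-1}}-\frac{\Phi_{x^\ast}(\by_s)}{2\eta_s}+\eta_sL^2.
\]
We have $\Phi_{x^\ast}(\bx_{s+1})\le\Phi_{x^\ast}(\by_s)$, whether or not the mixer acts in between. The stream therefore contributes at most $\beta D^2/2+L^2\sum_{s\le T}\eta_s$ to $\mathrm{Opt}$.

For $b\ge0$, block $b$ of the stream consists of the rounds $bK<s\le(b+1)K$. Let $c_b$ and $v_b^2$ be the Fr\'echet mean and the value of $V$ at its start. During this block each register moves a total distance of at most $r_b:=2KL\eta_{bK}$. The condition $\beta\ge\mu K$ gives $r_b\le2r_{b+1}$, and $r_b\le4KL\eta_s$ for $s$ in the block. Minkowski's inequality and the contraction of the mixer give $v_{b+1}\le(v_b+r_b)/4$. Since $v_0=0$, induction yields $v_b\le r_b$.

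In every round $t$ of the block, it follows that $\frac1n\sum_jd(x_{j,t},c_b)\le2r_b$, while
\[
f_t(x_{i,t})-\hat f_t\le L\,d(x_{i,t},c_b)+\frac Ln\sum_jd(x_{j,t},c_b).
\]
The average of the right side over $i$ is at most $4Lr_b\le16KL^2\eta_s$. If the mixer is exact, then $v_b=0$, and the right side is at most $2Lr_b$ for every $i$. Adding the contributions of the two streams to \eqref{eq:split} proves the lemma.
\end{proof}

\subsection{Curvature-Independent Mixers}

It remains to construct fast mixers. We begin with a ball-growth estimate in the style of Alon and Milman \cite{alon1985}. Let $B(i,r)$ denote the closed ball of $d_G$, and let $h:=\lceil2H\rceil\le3H$.

\begin{lemma}\label{lem:growth}
If $j\ge1$ is an integer and $|B(i,jh)|\le n/2$, then $|B(i,jh)|\ge2^jH$. The diameter of $G$ is at most $18\tau_\infty$.
\end{lemma}

\begin{proof}
Connectivity gives $|B(i,h)|\ge h\ge2H$. Next let $S=B(i,r)$ and $S'=B(i,r+h)$ with $|S'|\le n/2$, and put $\phi:=(1-d_G(\cdot,S)/h)_+$. As $\phi$ vanishes outside $S'$, the Cauchy--Schwarz inequality shows that the left side of \eqref{eq:poincare} is at least $\frac12\|\phi\|^2\ge|S|/2$. Across an edge, $\phi$ changes by at most $1/h$, and it changes only if the edge meets $S'\setminus S$. Hence $|S|/2\le H^2|S'\setminus S|/h^2$, which gives $|S'|\ge2|S|$. The first claim follows by induction.

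For $j=\lceil2\ell\rceil\le3\ell$ we have $2^jH>n$. All balls of radius $jh$ then contain more than $n/2$ agents, so any two of them meet. The diameter is thus at most $2jh\le18H\ell$, and it is also at most $n$.
\end{proof}

The next lemma is the source of the factor $\sqrt\ell$. It extends \eqref{eq:poincare} to maps that are Lipschitz only up to an additive error.

\begin{lemma}[Gaussian regularization]\label{lem:gauss}
Let $\phi:[n]\to\R^N$ take each of its values at least $ne^{-\ell}$ times. Let $\delta$ be a pseudometric on $[n]$ and $g\in[0,\infty)^n$, and suppose that
\begin{equation}\label{eq:coarse}
\|\phi_i-\phi_j\|\le g_i+g_j+\delta(i,j)\qquad\text{for all }i,j.
\end{equation}
Then
\[
\sum_i\|\phi_i-\bar\phi\|^2\le208\Big(\sum_ig_i^2+H^2\ell\sum_{ij\in E}w_{ij}\delta(i,j)^2\Big).
\]
\end{lemma}

\begin{proof}
Denote the left side by $n\sigma^2$. The map $\phi$ has at most $e^\ell$ values, and each lies within $e^{\ell/2}\sigma$ of $\bar\phi$. Let $\gamma$ be a standard Gaussian vector in $\R^N$, put $\alpha:=6\sqrt\ell$, and define
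\[
\psi_i(\gamma):=\max_j\big\{\langle\gamma,\phi_j\rangle-\alpha g_j-\alpha\delta(i,j)\big\},\qquad F_i:=\E[\psi_i(\gamma)\,\gamma].
\]
The triangle inequality for $\delta$ gives $|\psi_i-\psi_j|\le\alpha\delta(i,j)$. Pairing $F_i-F_j$ with unit vectors, we obtain
\begin{equation}\label{eq:Flip}
\|F_i-F_j\|\le\alpha\delta(i,j).
\end{equation}

Fix $i$, and let $J=J(\gamma)$ be the least index attaining the maximum in $\psi_i$. The function $\psi_i$ is Lipschitz in $\gamma$, with gradient $\phi_J$ almost everywhere. Gaussian integration by parts therefore gives $F_i=\E\phi_J$.

Consider the event that $\langle\gamma,\phi_j-\phi_i\rangle\le\frac\alpha2\|\phi_j-\phi_i\|$ for all $j$. By a union bound over the values of $\phi$, it fails with probability at most $e^{\ell-\alpha^2/8}=e^{-7\ell/2}$. When it holds, comparing the index $J$ with the index $i$ and using \eqref{eq:coarse} gives
\[
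\tfrac\alpha2\|\phi_J-\phi_i\|\ge\langle\gamma,\phi_J-\phi_i\rangle\ge\alpha\big(g_J+\delta(i,J)-g_i\big)\ge\alpha\big(\|\phi_J-\phi_i\|-2g_i\big),
\]
so that $\|\phi_J-\phi_i\|\le4g_i$. Since $\ell\ge1$,
\[
\|F_i-\phi_i\|\le4g_i+2e^{\ell/2}\sigma\,e^{-7\ell/2}\le4g_i+\sigma/2.
\]
Minkowski's inequality, together with \eqref{eq:poincare} for $F$ and \eqref{eq:Flip}, now yields
\[
\sqrt n\,\sigma\le\Big(\sum_i\|\phi_i-\bar F\|^2\Big)^{1/2}\le4\|g\|+\frac{\sqrt n\,\sigma}2+\alpha H\Big(\sum_{ij\in E}w_{ij}\delta(i,j)^2\Big)^{1/2}.
\]
Rearrange and apply the Cauchy--Schwarz inequality with $8^2+12^2=208$.
\end{proof}

By duality, this inequality produces an expander made of short paths. Put
\[
k:=\lceil H\sqrt\ell\,\rceil,\qquad c_0:=1/832,\qquad\omega:=c_0k/48.
\]
For a path $p$ with endpoints $i$ and $j$, write $\nabla_p\phi:=\phi_i-\phi_j$. Its sign will not matter.

\begin{lemma}[Short paths forming an expander]\label{lem:paths}
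Assume $\ell\le H^2$. Let $[n]$ be partitioned into at least two clusters, each of size at least $\ell k$. Then there is a multiset $\mathcal Q$ of simple paths in $G$, each with at most $k$ edges and with endpoints in different clusters, such that:
\begin{enumerate}
\item[(a)] at most $2|A|/\omega$ paths have an endpoint in any given cluster $A$;
\item[(b)] at most $96k/c_0$ paths use any given edge;
\item[(c)] $\omega\sum_{p\in\mathcal Q}(\nabla_p\phi)^2\ge\frac{c_0}2\sum_i(\phi_i-\bar\phi)^2$ for every $\phi\in\R^n$ that is constant on clusters.
\end{enumerate}
\end{lemma}

\begin{proof}
Every cluster has at least $H\ge ne^{-\ell}$ members, so there are at most $e^\ell$ clusters. Let $\mathcal F\subset\R^n$ be the space of mean-zero vectors that are constant on clusters. Let $\mathcal P$ be the set of simple paths with at most $k$ edges and endpoints in different clusters. Let $\mathcal C$ be the polytope of weights $(c_p)_{p\in\mathcal P}\ge0$ with
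\begin{equation}\label{eq:cap}
\sum_{p\text{ with an endpoint in }A}c_p\le|A|\quad\text{for each cluster }A,\qquad\sum_{p\ni e}c_p\le k^2\quad\text{for each }e\in E.
\end{equation}

\emph{Step 1: fractional weights.} We claim that some $c\in\mathcal C$ satisfies $\sum_pc_p(\nabla_p\phi)^2\ge c_0\|\phi\|^2$ on $\mathcal F$. The least eigenvalue of this quadratic form is its minimal pairing with a positive semidefinite operator of trace one on $\mathcal F$. Such an operator is the Gram matrix of a map $\phi:[n]\to\R^N$ that is constant on clusters, has mean zero, and satisfies $\sum_i\|\phi_i\|^2=1$. By the minimax theorem, it suffices to prove for each such map that
\[
\theta:=\max_{c\in\mathcal C}\sum_pc_p\|\nabla_p\phi\|^2\ge c_0.
\]
Linear programming duality provides $g\in[0,\infty)^n$, constant on clusters, and $s\in[0,\infty)^E$ with
\[
\theta=\sum_ig_i^2+k^2\sum_es_e^2,\qquad\|\phi_i-\phi_j\|^2\le g_i^2+g_j^2+\sum_{e\in p}s_e^2\quad\text{for all }p\in\mathcal P\text{ from $i$ to $j$}.
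\]
Hence $\|\phi_i-\phi_j\|\le g_i+g_j+\sum_{e\in p}s_e$ for every simple path $p$ from $i$ to $j$ with at most $k$ edges. (This is trivial when $i$ and $j$ share a cluster.)

Now take a simple path $p=(i_0,\dots,i_m)$ of any length. Cut it at the interior indices that are congruent to $r$ modulo $k$, apply the last inequality to each piece, and average over the $k$ residues $r$. This gives
\[
\|\phi_{i_0}-\phi_{i_m}\|\le g_{i_0}+g_{i_m}+\sum_{e\in p}s_e+\frac2k\sum_{0<t<m}g_{i_t}.
\]
So \eqref{eq:coarse} holds for the shortest-path pseudometric $\delta$ with edge lengths $s_{ij}+(g_i+g_j)/k$. Since $W$ is stochastic,
\[
\sum_{ij\in E}w_{ij}\delta(i,j)^2\le3\sum_es_e^2+\frac3{k^2}\sum_ig_i^2=\frac{3\theta}{k^2}.
\]
Lemma~\ref{lem:gauss} and $H^2\ell\le k^2$ give $1\le208(\theta+3\theta)$, which proves the claim.

\emph{Step 2: sampling.} Make $\lceil c_p/\omega\rceil$ copies of each path $p$. Keep the copies independently, with equal probabilities chosen so that $c_p/\omega$ copies of $p$ survive in expectation. Let $\mathcal Q$ consist of the surviving copies. We apply Lemma~\ref{lem:chernoff} three times.

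By \eqref{eq:cap} and $|A|/\omega\ge48\ell$, property (a) fails with probability at most $e^{\ell-16\ell}$.

An edge is used by at most $k^2/\omega=48k/c_0$ paths in expectation. The assumption $\ell\le H^2$ gives $\ell\le k$, and so $n\le He^\ell\le e^{2k}$. Thus (b) fails with probability at most $n^2e^{-16k}\le e^{-12k}$.

A path between clusters $A$ and $A'$ contributes the form $\omega(\nabla_p\phi)^2$, whose norm on $\mathcal F$ is at most $\omega(1/|A|+1/|A'|)\le c_0/(24\ell)$. As $\dim\mathcal F\le e^\ell$, property (c) fails with probability at most $e^{\ell-3\ell}$.

The three probabilities sum to less than one, so a suitable $\mathcal Q$ exists.
\end{proof}

\begin{lemma}[Fast mixers]\label{lem:mixer}
Under Assumptions~\ref{as:set} and~\ref{as:net}, there is an exact mixer with $O(\tau_\infty)$ rounds and a mixer with $O(\tau)$ rounds. Their schedules and weights depend only on $W$ and $\rho$, and the only geometric operation they use is $x\#_ty$.
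\end{lemma}

\begin{proof}
Suppose that the nodes of a rooted tree of depth $r$ hold points with predetermined weights. In $2r$ rounds they can all learn one iterated mean of these points: each node merges its points with those received from its children and passes the result to its parent, and the root broadcasts the final point. Call this \emph{tree averaging}.

\emph{Exact mixer.} Apply tree averaging with unit weights on a breadth-first spanning tree of $G$. By \eqref{eq:jensen} and Lemma~\ref{lem:growth}, this is an exact mixer with $O(\tau_\infty)$ rounds. It also settles the case $\tau=n$.

\emph{The case $\tau=H^2$.} In one round, agent $i$ forms an iterated mean $x_i$ of the midpoints $y_i\#_{1/2}y_j$, $j\in[n]$, with weights $w_{ij}$. By \eqref{eq:cn}, \eqref{eq:jensen}, \eqref{eq:poincare} and Lemma~\ref{lem:transfer},
\[
\Phi_z(\bx)\le\Phi_z(\by)-\frac1{2n}\sum_{ij\in E}w_{ij}d^2(y_i,y_j)\le\Phi_z(\by)-\frac\rho2V(\by).
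\]
The choice $z=\bar y$ gives $V(\bx)\le(1-\rho/2)V(\by)$. Hence $\lceil6H^2\rceil$ repetitions form a mixer.

\emph{The case $\tau=H\sqrt\ell$.} Here $\ell\le H^2$. Let $j:=\lceil3\sqrt\ell\,\rceil$ and $R:=jh\le12k$. Choose a maximal set of centers with pairwise hop distances greater than $2R$. Assign each agent to a nearest center, breaking ties by a fixed order of the centers. Each resulting cluster contains the ball of radius $R$ around its center. It also contains the shortest paths from its members to its center, so it has a spanning tree of depth at most $2R$.

If there is only one cluster, tree averaging is an exact mixer with $O(k)$ rounds. Otherwise the smallest cluster has at most $n/2$ members, and Lemma~\ref{lem:growth} shows that it has at least $2^jH\ge2\ell^{3/2}H\ge\ell k$ members. Fix $\mathcal Q$ as in Lemma~\ref{lem:paths}. One pass of the protocol has three stages.
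\begin{enumerate}
\item Each cluster $A$ applies tree averaging to its inputs, with unit weights. All its members obtain the same point $y'_A$.
\item For each $p\in\mathcal Q$, with endpoints in clusters $A$ and $A'$, the two endpoints exchange $y'_A$ and $y'_{A'}$ along $p$. Both compute $m_p:=y'_A\#_{1/2}y'_{A'}$.
\item Each cluster $A$ applies tree averaging to the midpoints held by its members, with weight $\omega/2$ each, and to $y'_A$, with the weight that brings the total to $|A|$. This weight is nonnegative by (a). All members output the result.
\end{enumerate}
The trees are disjoint, so stages 1 and 3 take $O(k)$ rounds. Stage 2 takes $O(k)$ rounds by (b) and Lemma~\ref{lem:lmr}.

Let $\by'$ be the configuration after stage 1, and let $d_p$ be the distance between the two points exchanged along $p$. By \eqref{eq:jensen}, $\Phi_z(\by')\le\Phi_z(\by)$ for all $z$, and hence $V(\by')\le V(\by)$. Each $m_p$ is used by two clusters, with total weight $\omega$. Applying \eqref{eq:jensen} and \eqref{eq:cn}, and then (c) and Lemma~\ref{lem:transfer}, we find that the output $\bx$ satisfies
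\[
\Phi_z(\bx)\le\Phi_z(\by')-\frac\omega{4n}\sum_{p\in\mathcal Q}d_p^2\le\Phi_z(\by')-\frac{c_0}8V(\by').
\]
Thus a pass does not increase any $\Phi_z$. Taking $z$ to be the Fr\'echet mean of $\by'$ shows that it multiplies $V$ by at most $1-c_0/8$. Hence $24/c_0$ passes form a mixer with $O(k)=O(\tau)$ rounds.
\end{proof}

\subsection{Main Results}

\begin{theorem}[Regret for convex losses]\label{thm:convex}
Let Assumptions~\ref{as:set}--\ref{as:loss} hold with $\mu=0$. Run Algorithm~\ref{alg:main} with the $O(\tau)$-round mixer of Lemma~\ref{lem:mixer} and $\beta=6L\sqrt{KT}/D$. Then
\[
\Reg(T)=O\big(LD\sqrt{\tau T}\big).
\]
With the exact mixer instead, $\max_i\Reg_i(T)=O(LD\sqrt{\tau_\infty T})$.
\end{theorem}

\begin{proof}
The bound of Lemma~\ref{lem:reduction} equals $\beta D^2+34KL^2T/\beta\le12LD\sqrt{KT}$. Insert the values of $K$ from Lemma~\ref{lem:mixer}.
\end{proof}

\begin{theorem}[Regret for strongly convex losses]\label{thm:strong}
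Let Assumptions~\ref{as:set}--\ref{as:loss} hold with $\mu>0$. Run Algorithm~\ref{alg:main} with the $O(\tau)$-round mixer and $\beta=\mu K$. Then, for $T\ge\tau$,
\[
\Reg(T)=O\Big(\frac{L^2}\mu\,\tau\log\Big(1+\frac T\tau\Big)\Big).
\]
With the exact mixer instead, the same statement holds for $\max_i\Reg_i(T)$ with $\tau_\infty$ in place of $\tau$.
\end{theorem}

\begin{proof}
With $D=4L/\mu$, the bound of Lemma~\ref{lem:reduction} is at most $\frac{L^2}\mu K\big(16+34\log(1+T/K)\big)$. This expression increases with $K$. Insert $K=O(\tau)$ and use $\log(1+T/\tau)\ge\log2$. The exact mixer is treated in the same way.
\end{proof}

\begin{remark}
The improvement over \cite{cai2026} can be polynomial. On a ring with $\rho=\Theta(n^{-2})$, the factor $1/\rho=\Theta(n^2)$ becomes $\tau=\Theta(n)$. When $\rho\le1/\log^2n$, the better of the bounds in \cite{cai2026,hu2026} has the factor $\log n/\sqrt\rho$. Theorems~\ref{thm:convex} and~\ref{thm:strong} then reduce the bounds on $\Reg(T)$ by factors of at least order $(\log n)^{1/4}$ and $(\log n)^{1/2}$, respectively.
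\end{remark}

\section{Lower Bounds}

In this section an algorithm may be randomized and may know $W$, $\M$, $\X$ and $T$. Each agent observes its entire loss function and may send arbitrary messages to its neighbors once per round. We first reduce regret bounds to the problem of estimating a Fr\'echet mean from local information.

\subsection{From Hidden Means to Regret}

\begin{definition}
Let $\bp=(p_j)_j$ be a random configuration, with finitely many possible values, in the closed unit ball around a point $o$ of a Hadamard manifold $\N$. Its mean is \emph{$(K,\epsilon)$-hidden} from agent $i$ if $\E\,d^2(x,\bar p)\ge\epsilon$ whenever $x\in\N$ is a function of $(p_j:d_G(i,j)<K)$.
\end{definition}

\begin{lemma}\label{lem:hidden}
Suppose that the mean of $\bp$ is $(K,\epsilon)$-hidden from every agent in a set $I$, where $K$ is an integer, $1\le K\le T$ and $0<\epsilon\le1$. Fix $L>0$, and fix either $\mu=0$ and $D>0$, or $\mu>0$. Then there are a product $\M$ of rescaled copies of $\N$, a compact g-convex set $\X\subset\M$, and a random sequence of losses that are both $\mu$-strongly h-convex and $\mu$-strongly g-convex and are $L$-Lipschitz near $\X$, such that every algorithm satisfies, for all $i\in I$,
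\[
\E\,\Reg_i(T)\ge\frac\epsilon{23}LD\sqrt{KT}\quad(\mu=0),\qquad
\E\,\Reg_i(T)\ge\frac{\epsilon^2}{256}\frac{L^2}\mu K\log\Big(1+\frac TK\Big)\quad(\mu>0).
\]
In the first case, $\X$ has diameter at most $D$.
\end{lemma}

\begin{proof}
Let $B:=\lfloor T/K\rfloor$. For $b\in[B]$, put $r_b:=D/(2\sqrt B)$ if $\mu=0$, and $r_b:=\epsilon L/(8\mu b)$ if $\mu>0$. In both cases $\mu\|r\|_2\le L/4$. Let $\M:=\N^B$ with squared distance $\sum_br_b^2d_\N^2(x^b,y^b)$. Let $\X$ be the product of the closed unit balls of $\N$ around $o$. Its diameter is at most $2\|r\|_2$.

Draw independent copies $\bp^1,\dots,\bp^B$ of $\bp$, and let $z:=(\bar p^1,\dots,\bar p^B)\in\X$. Throughout the $b$th block of $K$ rounds, agent $i$ receives the loss
\[
f_{i,t}(x):=\frac{Lr_b}8d_\N^2(x^b,p_i^b)+\frac\mu2\sum_{j<b}r_j^2d_\N^2(x^j,\bar p^j)+\frac\mu2\sum_{j>b}r_j^2d_\N^2(x^j,o).
\]
In the rounds after $BK$, all agents receive $\frac\mu2d^2(\cdot,z)$. These rounds contribute nonnegative regret against $z$.

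\emph{The losses are admissible.} On $\X$, the gradient of the first term has norm at most $L/2$. The remaining gradient is orthogonal to it and has norm at most $2\mu\|r\|_2\le L/2$. By continuity, the losses are $L$-Lipschitz on a g-convex neighborhood of $\X$.

In the rescaled metrics, each loss is a sum over the factors of functions $\frac{\mu'}2d^2(\cdot,p)$ with $\mu'\ge\mu$, because $L/(4r_b)\ge\mu$. It is therefore $\mu$-strongly g-convex. For h-convexity, consider one factor, and let $0<\nu\le\mu'$, $v:=-\mu'\Log_yp$, $a:=d(y,p)$ and $a':=d(x,p)$. The point $\Exp_y(-v/\nu)$ lies at distance $(\mu'/\nu-1)a$ from $p$, so the triangle inequality gives
\[
Q^\nu_{y,v}(x)\le\tfrac\nu2(a'-a)^2+\mu'a(a'-a)\le\tfrac{\mu'}2(a'^2-a^2).
\]
The function $Q^\nu$ is additive over the factors of a product. If $\mu>0$, take $\nu=\mu$ and sum. If $\mu=0$, only factor $b$ appears in the loss; take $v=0$ in the other factors and let $\nu\downarrow0$.

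\emph{The regret is large.} Fewer than $K$ exchanges take place in block $b$ before any decision of that block. Given the earlier blocks and the randomness of the algorithm, $x_{i,t}$ thus depends on $\bp^b$ only through $(p^b_j:d_G(i,j)<K)$. By the first inequality in \eqref{eq:mean}, for $i\in I$ and $t$ in block $b$,
\[
\E\big[f_t(x_{i,t})-f_t(z)\big]\ge\frac{Lr_b}8\,\E\,d_\N^2(x^b_{i,t},\bar p^b)-\frac\mu2\sum_{j>b}r_j^2\ge\frac{\epsilon Lr_b}8-\frac\mu2\sum_{j>b}r_j^2.
\]
Summing over rounds gives
\[
\E\,\Reg_i(T)\ge K\sum_{b=1}^B\Big(\frac{\epsilon Lr_b}8-\frac{\mu br_b^2}2\Big).
\]
For $\mu=0$, the right side is $\epsilon LDK\sqrt B/16$, and $B\ge T/(2K)$. For $\mu>0$, it is $\frac{\epsilon^2L^2K}{128\mu}\sum_{b\le B}1/b$, and this sum is at least $\log(1+B)\ge\frac12\log(1+T/K)$.
\end{proof}

\subsection{Hard Networks and a Hard Manifold}

\begin{lemma}\label{lem:network}
Let $\Gamma$ be a $q$-regular simple graph on $N$ vertices whose Laplacian has second-smallest eigenvalue $\lambda>0$, and let $m\ge1$ be an integer. There is a network with a positive semidefinite matrix $W$ and $Nqm$ agents, of which $qm$ are labeled by each vertex of $\Gamma$, such that
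\[
1-\sigma_2(W)\ge\frac1{m^2(16+24q/\lambda)}
\]
and agents with labels $u$ and $v$ are at hop distance at least $2m(d_\Gamma(u,v)-1)$.
\end{lemma}

\begin{proof}
The agents are the triples $(u,e,s)$, where $e$ is an edge of $\Gamma$ at $u$ and $s\in[m]$. The label is $u$. For each $u$, join the $q$ agents $(u,e,1)$ pairwise with weight $1/(4q)$. Join $(u,e,s)$ to $(u,e,s+1)$ with weight $1/4$. For $e=uv$, join $(u,e,m)$ to $(v,e,m)$ by a \emph{crossing} of weight $1/4$. The diagonal entries that make $W$ stochastic are at least $1/2$, so $W$ is positive semidefinite.

A walk from label $u$ to label $v$ uses at least $d_\Gamma(u,v)$ distinct crossings. Between two successive crossings that are distinct, it uses at least $2m-1$ other edges. This gives the distance bound.

Let $\phi$ be a real function on the agents, and let $a_u$ be the average of $\phi(u,e,1)$ over $e$. For $e=uv$, let $S_e$ be the sum of the $2m+1$ squared increments of the sequence
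\[
a_u,\ \phi(u,e,1),\dots,\phi(u,e,m),\ \phi(v,e,m),\dots,\phi(v,e,1),\ a_v.
\]
Then $S:=\sum_eS_e=4\sum_{ij\in E}w_{ij}(\phi_i-\phi_j)^2$. The Cauchy--Schwarz inequality gives $(\phi(u,e,s)-a_u)^2\le mS_e$ and $(a_u-a_v)^2\le3mS_e$. The latter implies $\sum_u(a_u-\bar a)^2\le3mS/\lambda$. Therefore
\[
\sum_i(\phi_i-\bar\phi)^2\le\sum_i(\phi_i-\bar a)^2\le2\cdot2m^2S+2qm\cdot\frac{3mS}\lambda,
\]
which is the stated bound on the gap.
\end{proof}

We apply this construction to the hypercube. On the manifold below, locating the mean requires each agent to know one bit that only distant agents hold.

\begin{lemma}\label{lem:cube}
Let $q$ be a positive multiple of $4$ and let $m\ge1$ be an integer. There are a network with $2^qqm$ agents and spectral gap at least $1/(16qm^2)$, and a random configuration in a Hadamard manifold, whose mean is $(qm/2,\,2^{-10})$-hidden from every agent.
\end{lemma}

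\begin{proof}
Apply Lemma~\ref{lem:network} to the hypercube with vertex set $\mathcal U:=\{\pm q^{-1/2}\}^q$. Here $\lambda=2$ and $16+12q\le16q$, which gives the gap.

\emph{The manifold.} Put $\Lambda:=2q+12$, so that $2^{q/2}e^{-\Lambda/4}\le1/16$. Equip $\N:=\R\times\R^q\times\R^{\mathcal U}$, with coordinates $(s,\xi,y)$, with the metric
\[
\mathrm ds^2+\|\mathrm d\xi\|^2+\sum_{u\in\mathcal U}e^{2\alpha_u}\,\mathrm dy_u^2,\qquad\alpha_u(s,\xi):=\Lambda\big(s-\langle u,\xi\rangle+\tfrac14\big).
\]
Translations of $y$ are isometries. So are translations of $(s,\xi)$ combined with suitable dilations of the $y_u$. Thus $\N$ is homogeneous, hence complete, and it is simply connected.

Let $a_u:=\nabla\alpha_u=\Lambda(1,-u)$ and $\vartheta^u:=e^{\alpha_u}\mathrm dy_u$, and let $l$ index the coordinates $(s,\xi)$. In the orthonormal coframe $(\mathrm ds,\mathrm d\xi,\vartheta^u)$, the only nonzero connection forms are $\varpi^u{}_l=-\varpi^l{}_u=a_{ul}\vartheta^u$. The curvature forms are then
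\[
\Omega^u{}_l=a_{ul}\,\mathrm d\alpha_u\wedge\vartheta^u,\qquad\Omega^u{}_v=-\langle a_u,a_v\rangle\,\vartheta^u\wedge\vartheta^v,\qquad\Omega^l{}_{l'}=0.
\]
The sectional curvature of an orthonormal pair $X,Z$ is consequently
\[
-\sum_u\big[(\mathrm d\alpha_u\wedge\vartheta^u)(X,Z)\big]^2-\sum_{\{u,v\}}\langle a_u,a_v\rangle\big[(\vartheta^u\wedge\vartheta^v)(X,Z)\big]^2.
\]
It is nonpositive because $\langle a_u,a_v\rangle=\Lambda^2(1+\langle u,v\rangle)\ge0$. So $\N$ is a Hadamard manifold.

\emph{The configuration.} Let $Y$ be uniform on $\{\pm1\}^{\mathcal U}$. Every agent with label $v$ receives the point
\[
p_v:=(0,v,Y^v),\qquad Y^v_u:=\begin{cases}Y_u&\text{if }\langle u,v\rangle<1/2,\\0&\text{otherwise.}\end{cases}
\]
Each erased coordinate $u$ has $\alpha_u(0,v)\le-\Lambda/4$. Hence $p_v$ is within $1/16$ of $(0,v,Y)$.

The projection onto $(s,\xi)$ is $1$-Lipschitz, so every point of $\N$ has mean squared distance at least $1$ from the points $(0,v,Y)$, $v\in\mathcal U$. The point $c_Y:=(0,0,Y)$ attains this value and is therefore their Fr\'echet mean. By \eqref{eq:mean}, $d(\bar p,c_Y)\le1/16$.

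At $(s,\xi)=(-1/2,0)$, every $\alpha_u$ equals $-\Lambda/4$. All the points $p_v$ thus lie within $\sqrt5/2+1/16<2$ of $o:=(-1/2,0,0)$.

\emph{The mean is hidden.} Fix an agent with label $u$, and let $Y'$ be $Y$ with the sign of $Y_u$ reversed. Suppose that a curve of length less than $1/4$ joins $c_Y$ to $c_{Y'}$. Its projection onto $(s,\xi)$ is a loop at the origin and so stays within $1/8$ of it. There $\alpha_u\ge\Lambda(1/4-\sqrt2/8)>0$, which forces the length to be at least $|Y_u-Y'_u|=2$, a contradiction. Hence $d(c_Y,c_{Y'})\ge1/4$, and the means $\bar p$ belonging to $Y$ and $Y'$ are at least $1/8$ apart.

The point $p_v$ depends on $Y_u$ only if $u$ and $v$ differ in more than $q/4$ coordinates. By Lemma~\ref{lem:network}, all agents with such labels are at hop distance at least $qm/2$ from the fixed agent. An estimate $x$ based on closer agents is therefore the same for $Y$ and $Y'$, and averaging over such pairs gives $\E\,d^2(x,\bar p)\ge(1/16)^2$. Finally, halve all distances to bring the configuration into the unit ball.
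\end{proof}

\subsection{Optimality of the Regret Bounds}

\begin{theorem}[Network-averaged regret]\label{thm:lower}
Let $n\ge1$, $\rho\in(0,1]$, $T\ge\tau$ and $L>0$. Fix either $\mu=0$ and $D>0$, or $\mu>0$ and $D=4L/\mu$. There are a network with at most $n$ agents, a Hadamard manifold, a feasible set and a random sequence of losses, satisfying Assumptions~\ref{as:set}--\ref{as:loss} in both settings, on which every algorithm has
\[
\E\,\Reg(T)=\Omega\big(LD\sqrt{\tau T}\big)\quad(\mu=0),\qquad
\E\,\Reg(T)=\Omega\Big(\frac{L^2}\mu\,\tau\log\Big(1+\frac T\tau\Big)\Big)\quad(\mu>0).
\]
\end{theorem}

\begin{proof}
Suppose first that $\tau<512$. Take a single agent, $K=1$, $\N=\R$, and $p_1$ uniform on $\{\pm1\}$. In a block of length one, the decision is made before $p_1^b$ is revealed. The proof of Lemma~\ref{lem:hidden} therefore applies with $\epsilon=1$ and gives the claim.

Now let $\tau\ge512$. A hidden mean remains hidden when $K$ is decreased, so we can always arrange $K\le\tau\le T$. By Lemmas~\ref{lem:hidden} and~\ref{lem:cube}, it suffices to find a positive multiple $q$ of $4$ and an integer $m\ge1$ with
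\[
2^qqm\le n,\qquad4m\sqrt q\le H,\qquad qm=\Omega(\tau).
\]
Put $s:=\min\{\ell,H^2\}$, so that $\tau=\min\{n,H\sqrt s\}$.

If $s<64$, then $\tau\le8\min\{n,H\}$. In this case $q:=4$ and $m:=\lfloor\min\{n,H\}/64\rfloor\ge1$ meet the three conditions.

If $s\ge64$, take $q:=4\lfloor s/64\rfloor\in[s/32,s/16]$ and $m:=\lfloor H/(4\sqrt q)\rfloor$. Then $m\ge1$ because $4\sqrt q\le\sqrt s\le H$, and $qm\ge H\sqrt q/8=\Omega(\tau)$. Finally,
\[
2^qqm\le4^qH\le e^{\ell/8}H\le(e^\ell-e)H=n.\qedhere
\]
\end{proof}

For the worst agent no curvature is needed, since it is enough that one agent is far from half of the network.

\begin{theorem}[Worst-agent regret]\label{thm:lowermax}
If $\rho\le1/2$, then Theorem~\ref{thm:lower} remains true with $\tau$ replaced by $\tau_\infty$, with $\Reg(T)$ replaced by $\Reg_i(T)$ for one fixed agent $i$, and with $\M$ a Euclidean space.
\end{theorem}

\begin{proof}
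For $n<72$, use the single-agent instance above. Otherwise let $m:=\lfloor\min\{H,n/72\}\rfloor\ge1$ and $N:=2\lfloor n/(6m)\rfloor$. Then $3Nm\le n$ and $N\ge\max\{24,\,n/(6H)\}$.

There is an absolute constant $\lambda_0>0$ such that, for every even $N\ge4$, some $3$-regular graph $\Gamma$ on $N$ vertices has $\lambda\ge\lambda_0$ \cite{friedman2008}. Lemma~\ref{lem:network} gives a positive semidefinite matrix $W_0$ with gap at least $1/(Cm^2)\ge\rho/C$, where $C:=16+72/\lambda_0$. Use the network $W:=W_0^a$ with $a:=\lceil2C\rceil$. Its gap is at least $1-e^{-2\rho}\ge\rho$, and its hop distances are at least $1/a$ times those of $W_0$.

Let $r:=\lfloor\log_2(N/6)\rfloor=\Omega(\ell)$. A ball of radius $r$ in $\Gamma$ has at most $3\cdot2^r\le N/2$ vertices. For any fixed agent $i$, at least half of the agents are therefore at hop distance at least
\[
K:=\lceil2mr/a\rceil=\Omega(\min\{H,n\}\,\ell)=\Omega(\tau_\infty).
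\]
Give these agents one common uniform sign in $\N=\R$, and give the others the point $0$. The mean is then $(K,1/4)$-hidden from $i$. Decrease $K$ to $\lfloor\tau_\infty\rfloor$ if it is larger, and apply Lemma~\ref{lem:hidden}.
\end{proof}

Both $\tau$ and $\tau_\infty$ are nondecreasing in $n$. Theorems~\ref{thm:convex} and~\ref{thm:strong} thus cover every network with at most $n$ agents and gap at least $\rho$, and the upper and lower bounds match on this class.

\begin{remark}[Separation from Euclidean space]\label{rem:sep}
Let $\M$ be Euclidean and $\rho<1$. Put $K:=\lceil2H\rceil$, and let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$. The matrix $\mathsf T_K(W/(1-\rho))/\mathsf T_K(1/(1-\rho))$ can be applied in $K$ rounds. It preserves the mean and divides $\sqrt V$ by at least $\mathsf T_K(1+\rho)\ge1+K^2\rho\ge4$. Followed by projection onto $\X$, it is a mixer, so Lemma~\ref{lem:reduction} gives $\Reg(T)=O(LD\rho^{-1/4}\sqrt T)$ for every $n$.

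In contrast, $\tau=1/\rho$ once $n\ge He^{H^2}$, and Theorem~\ref{thm:lower} then gives $\Omega(LD\rho^{-1/2}\sqrt T)$. Among curvature-independent bounds that do not involve $n$, the unaccelerated factor $1/\rho$ is therefore the best possible. This is consistent with \cite{hu2026}, whose factor $\log n$ is at least $1/\rho$ in this range. The dimension and curvature of our hard manifolds grow with the problem parameters, so better bounds on a fixed manifold are not excluded.
\end{remark}

\section{Conclusions}

The curvature-independent minimax regret on Hadamard manifolds is governed by $\tau=\min\{n,1/\rho,\sqrt{\ell/\rho}\}$ for the network average and, when $\rho\le1/2$, by $\tau_\infty=\min\{n,\ell/\sqrt\rho\}$ for the worst agent. Both rates are attained with point-valued messages, and the consensus steps need only two-point geodesic interpolation. The worst-agent rate equals its Euclidean counterpart, while the network-averaged rate can be strictly worse. It remains open whether $\tau$ can be attained without global knowledge of $W$, and what the minimax rate is under a prescribed bound on curvature or dimension.

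\end{document}
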